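# On the Convergence of Black-Box Variational Inference without Smoothness: Adam Is Polynomial and SGDM Is Not

Claude

*Autonomous unpublished manuscript*

## Abstract

Black-box variational inference (BBVI) is commonly run with a softplus or exponential parameterization of the scale, an Adam-type optimizer, and no projection. Its known global rates concern a linear scale with projected or proximal steps, and they require a globally smooth target. We prove global convergence with nonlinear scales for strongly log-concave targets whose potential may grow exponentially, such as Poisson regression. We show that: (1) Adam with a scalar second moment and problem-independent hyperparameters finds the best Gaussian approximation in polynomially many iterations, where the gradient noise enters only through one moment at the optimum; (2) on a Poisson model with two observations, SGD with momentum (SGDM) needs stretched-exponentially many iterations for every constant learning rate and a broad class of schedules; (3) after one restart, Adam converges at rate $\tilde O(1/T)$, the order previously known for the linear scale. The polynomial bound covers all these targets for softplus. For the exponential scale it covers a subclass containing every smooth, strongly log-concave target.

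## 1 Introduction

BBVI fits a Gaussian to a posterior $\pi\propto e^{-V}$ by stochastic optimization of the KL divergence (Ranganath et al., 2014; Titsias & Lázaro-Gredilla, 2014). It needs only gradients of $V$, which has made it a standard tool in probabilistic programming. Implementations keep standard deviations positive by writing them as $e^\omega$ (Kucukelbir et al., 2017) or $\log(1+e^\omega)$ (Blundell et al., 2015). They then pass the unconstrained problem to an optimizer such as Adam (Kingma & Ba, 2015).

The theory describes a different procedure. Domke et al. (2023) and Kim et al. (2023) prove global rates for projected and proximal SGD with a linear scale, assuming that $\nabla V$ is Lipschitz. For nonlinear scales such as softplus, Kim et al. show that strong convexity is lost, and they obtain a slower guarantee of approximate stationarity. This leaves the following problem open:

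> *Does unprojected BBVI with a nonlinear scale reach the global optimum efficiently, and does it need a smooth target to do so?*

Poisson regression shows why this is difficult. If the covariates have norm $A$ and we start from $\mathcal N(0,I)$, the initial KL divergence and the gradient variance are both $e^{\Theta(A^2)}$. A bound that is polynomial in either quantity is useless.

Our starting point is the analysis of Adam under non-uniform smoothness by Wang et al. (2024). They observe that an exponentially growing objective turns light-tailed noise into heavy-tailed noise, which defeats SGDM. Adam survives because its updates are bounded and its second moment forgets old gradients. They also introduce a stopping time before which error terms are absorbed by the descent term. Their theorems do not solve our problem: the variational objective need not be $(L_0,L_1)$-smooth, and their bounds scale with the initial gap. We carry their ideas over by replacing the objective with a different potential.

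**Our contributions.**

- We separate Adam from SGDM for BBVI with nonlinear scales.
  - Adam converges globally in polynomial time, for mean-field and full-rank families, without smoothness or tuning. Neither the initial KL divergence nor the initial gradient variance appears in the bound.
  - On a one-dimensional Poisson model that Adam solves in $\mathrm{poly}(A)$ steps, SGDM needs $\exp(\Omega(A^{2/3}))$ steps with high probability, even if it is tuned to the instance.
- We show that a nonlinear scale does not worsen the order of convergence. After a polynomial burn-in, Adam has squared error $\tilde O(1/T)$.

## 2 Related Works

**Convergence of BBVI.** The closest works are Domke et al. (2023) and Kim et al. (2023). Hotti et al. (2024) give smoothness and variance bounds for nonlinear scales. Later work improves the dimension dependence for mean-field families (Kim et al., 2025), treats unbounded variance by preconditioning and batching (Labarrière et al., 2026), and proves last-iterate rates for proximal and projected SGD (Vaidyan et al., 2026). Other guarantees change the geometry of the update (Lambert et al., 2022; Sun et al., 2025). We know of no earlier polynomial global guarantee for unprojected BBVI with a nonlinear scale and an exponentially growing potential.

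**Adaptive methods under fast growth.** Zhang et al. (2020) introduced $(L_0,L_1)$-smoothness. Wang et al. (2024) separate Adam from SGDM under that condition, with a stochastic lower bound in expectation. We borrow their choice of the exponent $3/4$ in $1-\beta_2$. Vaswani et al. (2026) analyze deterministic Adam when curvature is controlled by the function value. Asi & Duchi (2019) stabilize stochastic convex optimization of fast-growing losses using proximal and truncated models. Measuring noise only at the optimum goes back at least to Moulines & Bach (2011).

**Reparameterization and mirror descent.** Gradient flow after a coordinatewise change of variables is a mirror flow (Amid & Warmuth, 2020). Ghai et al. (2022) use this correspondence in discrete time. Our potential is the associated Bregman divergence.

## 3 Preliminary

**Notations.** Norms are Euclidean, or Frobenius for $C$, or operator norms for Hessians. We write $\mathbb E_t$ for expectation given $z_1,\dots,z_{t-1}$.

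**Problem and Algorithm.** The variational family is $\mathcal N(b,CC^\top)$ with $C$ lower triangular. Any fixed set of off-diagonal entries may be constrained to zero, so both the mean-field and the full-rank family are included. The diagonal is $C_{ii}=\sigma_i=\varphi(\omega_i)$, where $\varphi$ is softplus or $\exp$. Let $w=(b,C)$, and let $\theta$ consist of $b$, the free off-diagonal entries, and $\omega$. For $z\sim\mathcal N(0,I_d)$ put
$$x=b+Cz,\qquad f_z(w)=V(x)-\sum_i\log\sigma_i,\qquad F=\mathbb E f_z .$$
Up to a constant, $F$ is the KL divergence to $\pi$. The reparameterization gradient $g=\nabla_\theta f_z$ has components
$$\nabla V(x),\qquad z_j\,\partial_iV(x),\qquad \varphi'(\omega_i)\big(z_i\,\partial_iV(x)-1/\sigma_i\big).$$

> **Algorithm 1 (Adam).** Given $\theta_1,\eta,\beta_1,\beta_2,T$, set $m_0=0$ and $\nu_0=1$. For $t=1,\dots,T$, draw $z_t$, compute $g_t$ at $\theta_t$, and set
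> $$\nu_t=\beta_2\nu_{t-1}+(1-\beta_2)\|g_t\|^2,\quad m_t=\beta_1m_{t-1}+(1-\beta_1)g_t,\quad \theta_{t+1}=\theta_t-\eta\, m_t/\sqrt{\nu_t}.$$

This is the version studied by Wang et al. (2024). It has a scalar second moment, no bias correction, and no stabilizing constant in the denominator.

**Assumptions.** Let $x^\circ$ minimize $V$, and put $U(x)=1+V(x)-V(x^\circ)$.

**Assumption 1 (Target).** $V$ is differentiable and $\mu$-strongly convex with $\mu\in(0,1]$, and $\|\nabla V(x)\|\le L\,U(x)$ for all $x$.

The second condition says that $\log U$ is $L$-Lipschitz. Hence $F$ is finite and can be differentiated under the expectation. It is strongly convex in $w$ and diverges as any $\sigma_i\to0$, so it has a unique minimizer $w^*$. We write $\theta^*$ for the corresponding parameter and $x^*=b^*+C^*z$. Define
$$B=\big(\mathbb E\,U(x^*)^5\big)^{1/5}$$
and the potential
$$\Psi(\theta)=\tfrac12\|b-b^*\|^2+\tfrac12\sum_{i>j}(C_{ij}-C^*_{ij})^2+\sum_i\psi_i(\omega_i),\qquad \psi_i(\omega)=\int_{\omega_i^*}^{\omega}\frac{\varphi(u)-\sigma_i^*}{\varphi'(u)}\,du .$$
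For a failure probability $\delta$, the size of the problem is any number
$$M\ge\max\{2,\ d,\ L,\ 1/\mu,\ B,\ \Psi(\theta_1),\ 1/(1-\beta_1),\ 1/\delta\}.$$

**Assumption 2 (Scale).** One of the following holds.

- (a) $\varphi$ is softplus.
- (b) $\varphi=\exp$ and $(1+\|x-x^\circ\|)\|\nabla V(x)\|\le L\,U(x)$ for all $x$.
- (c) $\varphi=\exp$ and $M\ge e^{\Psi(\theta_1)}$.

The initialization enters only through $\Psi(\theta_1)$. This is at most $\|w_1-w^*\|^2+2\sum_i(\sigma_{1,i}-\sigma_i^*)^2/(\sigma_{1,i}\sigma_i^*)$, however large $F(w_1)$ is. The next proposition, proved in Appendix A, bounds $L$ and $B$ in two standard cases.

**Proposition 1.**

1. If $V$ is $\mu$-strongly convex and $\ell$-smooth, then Assumption 1 and the inequality in 2(b) hold with $L=O(\sqrt{\ell/\mu})$, and $B=O(d\ell/\mu)$.
2. Let $V(x)=\sum_{j=1}^N(e^{\langle u_j,x\rangle}-y_j\langle u_j,x\rangle)+\frac\mu2\|x\|^2$, with $\|u_j\|\le A$, $y_j\ge0$ and $Y=\sum_jy_j$. Then Assumption 1 holds, and $L$ and $Be^{-2v}$ are bounded by a polynomial in $N,A,Y,d,1/\mu$. Here $v=\max_j\operatorname{Var}\langle u_j,x^*\rangle$.

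In part 2, $v$ is the largest variance of a log-rate under the fitted approximation. Under $\mathcal N(0,I)$ the same variance can be $A^2$.

## 4 Separating Adam and SGDM in variational inference

### 4.1 Analysis for Adam

The linear-scale analyses rely on a gradient variance that grows quadratically in $w$. Wang et al. (2024) rely on a variance that is affine in the squared gradient norm. For Poisson regression, the ratio of the variance to the squared gradient norm can be $e^{\Theta(A^2\sigma^2)}$, so neither condition is available. The following theorem needs neither.

**An upper bound for Adam.**

**Theorem 1 (Informal).** *Under Assumptions 1 and 2, Adam with $\eta=T^{-9/16}$ and $\beta_2=1-T^{-3/4}$ satisfies $F(w_{T+1})-F(w^*)\le\varepsilon$ with probability $1-\delta$, provided $T\ge\mathrm{poly}(M/\varepsilon)$.*

The formal statement and its proof are in Appendix B.1. Three difficulties arise.

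- *The objective need not be convex in $\theta$.* The potential is built so that $R=\langle\nabla\Psi,g\rangle$ equals $\langle\nabla f_z(w),w-w^*\rangle$. Convexity of $f_z$ then applies to each sample. In particular, a very large stochastic gradient always makes $R$ large and positive.
- *Adam suppresses the rare samples that dominate $\mathbb E g$.* We show that $R$ keeps a positive mean after truncation, as long as $\Psi$ exceeds the target accuracy. Following the stopping-time idea of Wang et al., we use the descent inequality only on stretches where this holds.
- *One sample can inflate $\nu_t$ exponentially.* Each such spike also decreases $\Psi$, which limits the total weight of the spikes. Adam forgets a spike in time logarithmic in its size, so $\nu_t$ is moderate during at least half of the run.

**Remark 1 (On the limitations).** We do not treat coordinatewise Adam. The degree of the polynomial is large, and we have not optimized it. For the exponential scale with an exponentially growing potential, only case (c) applies, so our bound is then exponential in $\Psi(\theta_1)$.

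**Remark 2 (On the moment $B$).** Some dependence on tails is to be expected. The potentials $x^2/2$ and $x^2/2+(e^{A(x-A/2)}-1)_+^2$ agree for $x\le A/2$. The distribution $\mathcal N(0,1)$ is optimal for the first and has KL gap $e^{\Omega(A^2)}$ for the second. Samples below $A/2$ cannot distinguish them.

### 4.2 Analysis for SGDM

One might hope that a learning-rate warm-up could replace Adam. We therefore allow the general update
$$\theta_{t+1}=\theta_t-\eta_tg_t+\beta(\theta_t-\theta_{t-1}),\qquad\theta_0=\theta_1,\quad\beta\in[0,1],\tag{1}$$
where $\eta_t>0$ may depend on the instance and on $z_1,\dots,z_{t-1}$. The instance is
$$V_A(x)=e^{Ax}+e^{-Ax}+x^2/2,$$
initialized at $\mathcal N(0,1)$. This is Poisson regression with covariates $\pm A$, two equal counts, and a standard normal prior.

**A lower bound for SGDM.**

**Theorem 2 (Informal).** *On $V_A$, with either scale, SGDM keeps a KL gap of $e^{\Omega(A^2)}$ for $T=\exp(\Omega(A^{2/3}))$ iterations with probability $0.95$. This holds for every constant learning rate and for every rule with $\eta_t\ge e^{-T}$.*

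The formal statement and its proof are in Appendix B.2. The mechanism is the conversion of light tails into heavy tails observed by Wang et al. Here the logarithm of the gradient fluctuates on the scale $A$. A learning rate chosen before the sample is seen therefore gives a step that is almost always either negligible or enormous.

**Separating Adam and SGDM.** On $V_A$ one can take $M=\mathrm{poly}(A)$ for both scales, as verified in Appendix B.2. So untuned Adam needs polynomially many steps, while tuned SGDM needs $\exp(\Omega(A^{2/3}))$.

## 5 Can a nonlinear scale attain the rate of the linear scale?

Theorem 1 has a poor dependence on $\varepsilon$. The loss of strong convexity found by Kim et al. (2023) might suggest that this is unavoidable. However, the entropy supplies curvature where $\varphi'$ is small, and Lemma 1 gives $\mathbb E\langle\nabla\Psi,g\rangle\ge\mu\Psi/2$ everywhere. Once the noise is moderate, this inequality can replace strong convexity.

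**Theorem 3 (Informal).** *Let $G^2$ bound $\mathbb E\|g\|^2$ near $\theta^*$. Run Adam for $\mathrm{poly}(M)$ steps as in Theorem 1, and restart it from its output for $T\ge\mathrm{poly}(M)$ steps with suitable $\eta$ and $\beta_2$. With high probability,*
$$\|\theta_{T+1}-\theta^*\|^2=\tilde O\Big(\frac{G^2}{(1-\beta_1)\mu^2T}\Big).$$

The formal statement and its proof are in Appendix C. This is the order in $T$ known for proximal SGD on smooth targets. Here it holds with a nonlinear scale and without smoothness.

## 6 Conclusion

For strongly log-concave targets, efficient BBVI does not require a linear scale, a projection, or global smoothness. Adam turns very large gradients into bounded progress and then forgets them, whereas SGDM fails on a two-observation Poisson model. Two questions remain open: the coordinatewise version of Adam, and a bound polynomial in $\Psi(\theta_1)$ for the exponential scale under Assumption 1 alone.

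## A Auxiliary Lemmas

We write $X\lesssim Y$ if $X\le M^cY$ for an absolute constant $c$. Put
$$R=\langle\nabla f_z(w),w-w^*\rangle,\qquad W=U(x^*)+d.$$
The derivative of $F$ along $\lambda\mapsto(x^\circ+\lambda(b^*-x^\circ),\lambda C^*)$ vanishes at $\lambda=1$. Thus $\mathbb E\langle\nabla V(x^*),x^*-x^\circ\rangle=d$, and convexity and strong convexity give
$$\mathbb E\,U(x^*)\le d+1,\qquad\|b^*-x^\circ\|^2+\|C^*\|^2\le d/\mu.\tag{2}$$

**Proof of Proposition 1.** For part 1, combine $\|\nabla V\|\le\sqrt{2\ell U}$ with $\|x-x^\circ\|\le\sqrt{2U/\mu}$. The bound on $B$ follows from $U\le1+\frac\ell2\|x-x^\circ\|^2$, from (2), and from the equivalence of Gaussian moments.

For part 2, let $Q(x)=\sum_je^{\langle u_j,x\rangle}+\frac\mu4\|x\|^2$ and $c_0=A^2Y^2/\mu$. Then $Q-c_0\le V\le3Q+c_0$ and $-c_0\le V(x^\circ)\le N$. Hence $Q\le U+N+c_0$ and $U\le1+3Q+2c_0$. The inequality $\|\nabla V\|\le(A+1)Q+AY+1$ gives $L$. Log-normal and Gaussian moments give $\|Q(x^*)\|_{L^5}=O(e^{2v})\,\mathbb EQ(x^*)$, and (2) gives $B$. ∎

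**Lemma 1 (The potential).**

1. $\langle\nabla\Psi(\theta),g\rangle=R$ and $U(x)\le R+W$.
2. $\mathbb ER\ge F(w)-F(w^*)$ and $\mathbb ER\ge\mu\Psi/2$.
3. $|\psi_i''-1|\le|\psi_i'|\le3+3\psi_i$.
4. On the ball $\|\theta-\theta^*\|\le\frac14$ we have $\frac12I\preceq\nabla^2\Psi\preceq2I$. If $\Psi<\frac1{64}$, then $\|\theta-\theta^*\|^2\le4\Psi$.

*Proof.* The identity in part 1 is the chain rule. By convexity,
$$R=\langle\nabla V(x),x-x^*\rangle+\sum_i(\sigma_i^*/\sigma_i-1)\ge U(x)-U(x^*)-d.$$

Let $k=\varphi'\circ\varphi^{-1}$, so that $k(s)=s$ or $k(s)=1-e^{-s}$. In both cases $s/(1+s)\le k(s)\le s$ and $0<k'\le1$. Dropping the index, $\psi=\int_{\sigma^*}^{\sigma}(s-\sigma^*)k(s)^{-2}ds$. With $\varrho=\sigma^*/\sigma$, the bounds $s^{-2}\le k(s)^{-2}\le2+2s^{-2}$ give
$$\varrho-1-\log\varrho\ \le\ \psi\ \le\ (\sigma-\sigma^*)^2+2(\varrho-1-\log\varrho).\tag{3}$$
For softplus, $k\le1$ also gives $\psi\ge(\sigma-\sigma^*)^2/2$.

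The first claim of part 2 is convexity of $F$. Since $\nabla F(w^*)=0$ and $\mathbb E\|x-x^*\|^2=\|w-w^*\|^2$,
$$\mathbb ER\ge\mu\|w-w^*\|^2+\sum_i\frac{(\sigma_i-\sigma_i^*)^2}{\sigma_i\sigma_i^*}.$$
The second claim follows from (3) and $\varrho-1-\log\varrho\le\varrho+1/\varrho-2$.

For part 3, we have $\psi'=(\sigma-\sigma^*)/k(\sigma)$ and $\psi''=1-k'(\sigma)\psi'$. By (3), $\varrho\le2+2\psi$. For $\exp$, $|\psi'|=|1-\varrho|$. For softplus, $|\psi'|\le|1-\varrho|+\sqrt{2\psi}$. Both are at most $3+3\psi$.

Finally, part 3 and Grönwall's inequality give $|\psi'|\le e^{1/4}-1<\frac12$ when $|\omega-\omega^*|\le\frac14$. This proves the Hessian bounds. The last claim follows because $\Psi$ increases along rays from $\theta^*$. ∎

Let $\mathcal K=\{\theta:\Psi(\theta)\le\Psi(\theta_1)+1\}$. Part 3 and Grönwall's inequality show that $\|\nabla\Psi\|,\|\nabla^2\Psi\|\lesssim1$ within distance $1$ of $\mathcal K$.

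**Lemma 2 (The stochastic gradient).** There are $\varsigma\le\frac12$ and $r_0\le\frac1{256}$, with $1/\varsigma,1/r_0\lesssim1$, such that:

1. On $\mathcal K$, $\|g\|\lesssim(1+\|z\|)U(x)$ and $\log U(x)\lesssim1+\|z\|$.
2. On $\mathcal K$, $\mathbb P(\|g\|\ge\varsigma)\ge\frac1{16}$.
3. If $\Psi\le r_0$, then $\mathbb E\|g\|^4\lesssim1$.

*Proof.* On $\mathcal K$, (2) shows that $b-x^\circ$ and the off-diagonal part of $C$ have norm $\lesssim1$. By the lower bounds on $\psi$ above, $\sigma_i\lesssim1$ in cases (a) and (c), and $\log(1+\sigma_i)\lesssim1$ in case (b). Since $k(s)\le s$,
$$\|g\|\le\|\nabla V(x)\|\big(1+\|z\|+\max_i|\sigma_iz_i|\big)+\sqrt d.$$
In cases (a) and (c), part 1 follows from Assumption 1 and $\log U(x)\le L\|x-x^\circ\|$. In case (b), use
$$|\sigma_iz_i|=\Big|x_i-b_i-\sum_{j<i}C_{ij}z_j\Big|\lesssim(1+\|x-x^\circ\|)(1+\|z\|)$$
and $\log U(x)\le L\log(1+\|x-x^\circ\|)$.

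For part 2, fix $z_1,\dots,z_{d-1}$. Only $x_d$ depends on $z_d$, so $h(z_d)=\sigma_d\,\partial_dV(x)$ is nondecreasing. The $\omega_d$-component of $g$ is $\frac{k(\sigma_d)}{\sigma_d}(z_dh(z_d)-1)$. If $uh(u)>\frac12$ for some $u\in(0,\frac12]$, then $h(u)>1$, and so $z_dh(z_d)\ge\frac32$ for all $z_d\ge\frac32$. Hence $|z_dh(z_d)-1|\ge\frac12$ on all of $(0,\frac12]$ or on all of $[\frac32,\infty)$. Each set has Gaussian measure at least $\frac1{16}$. The factor $k(\sigma_d)/\sigma_d$ equals $1$ for $\exp$ and is at least $1/(1+\sigma_d)$ for softplus.

For part 3, Lemma 1(4) gives $\|w-w^*\|\lesssim\sqrt\Psi$ when $\Psi\le\frac1{256}$. Choose $r_0$ so that $L\|w-w^*\|\le d^{-1/2}$ whenever $\Psi\le r_0$. Then $U(x)\le U(x^*)e^{(1+\|z\|)/\sqrt d}$. Now apply part 1 and Hölder's inequality with exponents $5/4$ and $5$. ∎

The next lemma shows that the drift survives truncation.

**Lemma 3 (Truncated drift).** For $\epsilon\in(0,r_0]$ there is $\Xi>0$, with $\Xi\lesssim\epsilon^{-2}$, such that $\mathbb E\min\{R,\Xi\}\ge\mu\epsilon/4$ whenever $\Psi(\theta)\ge\epsilon$.

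*Proof.* Choose $\lambda\in(0,1]$ so that $w'=w^*+\lambda(w-w^*)$ has potential $\epsilon$, and let $R'$ be the value of $R$ at $w'$. Convexity of $f_z$ gives $R\ge R'/\lambda$. By Lemmas 1 and 2, $\mathbb ER'\ge\mu\epsilon/2$ and $\|R'\|_{L^2}\le P$ for some $P\lesssim1$ independent of $\theta$. Set
$$p_0=\Big(\frac{\mu\epsilon}{4P}\Big)^2,\qquad\Xi=\frac{1+\mathbb EW}{p_0}.$$
If $\mathbb P(R>\Xi)\le p_0$, then Cauchy–Schwarz gives
$$\mathbb E\min\{R,\Xi\}\ge\lambda^{-1}\mathbb E[R'\mathbf 1_{R\le\Xi}]\ge\lambda^{-1}\big(\mu\epsilon/2-P\sqrt{p_0}\big)\ge\mu\epsilon/4.$$
Otherwise, $R\ge-W$ gives $\mathbb E\min\{R,\Xi\}\ge p_0\Xi-\mathbb EW=1$. ∎

We turn to Adam. Assume $\beta_2\ge\max\{\beta_1,\frac12\}$, and put
$$\alpha=1-\beta_2,\qquad\rho=\frac\eta{\sqrt\alpha},\qquad a_t=\frac\eta{\sqrt{\nu_t}},\qquad\kappa_t=\frac{\alpha\|g_t\|^2}{\nu_t}\in[0,1),\qquad S_n=\sum_{t\le n}\kappa_t.$$
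Part 1 of the next lemma is standard (Défossez et al., 2022; Wang et al., 2024).

**Lemma 4 (Pathwise descent).**

1. $\|\theta_{t+1}-\theta_t\|\le2\rho$ and $S_n\le\alpha n+\max\{\log\nu_n,0\}$.
2. Suppose $\|\nabla^2\Phi\|\le H$ on the segments $[\theta_t,\theta_{t+1}]$ for $t\le n$. For $\Xi>0$, write $\langle\nabla\Phi(\theta_t),g_t\rangle=R_t^-+R_t^+$, where $R_t^-=\min\{\langle\nabla\Phi(\theta_t),g_t\rangle,\Xi\}$. Then for $1\le t_1<t_2\le n+1$,
$$\Phi(\theta_{t_2})-\Phi(\theta_{t_1})\le-\sum_{t=t_1}^{t_2-1}\big(a_{t-1}R_t^-+(1-\beta_1)a_tR_t^+\big)+\mathcal E,$$
where, with $\bar a=\max_{0\le t\le n}a_t$ and $\bar R=\max_{t\le n}|R_t^-|$,
$$\mathcal E=\frac{10H\rho^2S_n+\bar a\bar R\,(2+\alpha n+S_n)}{1-\beta_1}.$$

*Proof.* Put $\Delta_t=\theta_{t+1}-\theta_t$, $\zeta_t=a_t\|g_t\|=\rho\sqrt{\kappa_t}$ and $q=\sqrt{\beta_1}$. Since $a_t\le\beta_2^{-l/2}a_{t-l}$, we have $\beta_1^la_t\|g_{t-l}\|\le q^l\zeta_{t-l}$. Hence $\|\Delta_t\|\le(1-\beta_1)\sum_lq^l\zeta_{t-l}$. This gives $\|\Delta_t\|\le2\rho$ and, by Young's convolution inequality, $\sum_{t\le n}\|\Delta_t\|^2\le4\rho^2S_n$. The bound on $S_n$ follows by summing
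$$\kappa_t=\alpha+\beta_2(1-\nu_{t-1}/\nu_t)\le\alpha+\beta_2\log(\nu_t/\nu_{t-1}).$$

For part 2, let $p_t^\pm=(1-\beta_1)\sum_{l<t}\beta_1^lR^\pm_{t-l}$. Apply Taylor's theorem, and move each $\nabla\Phi(\theta_t)$ back to the iterate where the gradient was sampled. This gives
$$\Phi(\theta_{t+1})-\Phi(\theta_t)\le-a_t(p_t^-+p_t^+)+e_t,$$
$$e_t=\frac H2\|\Delta_t\|^2+(1-\beta_1)H\sum_{l<t}q^l\zeta_{t-l}\sum_{j=1}^l\|\Delta_{t-j}\|.$$
By Cauchy–Schwarz and $\sum_llq^l\le4/(1-\beta_1)^2$, we get $\sum_{t\le n}e_t\le10H\rho^2S_n/(1-\beta_1)$.

Since every $R^+_t$ is nonnegative, $p_t^+\ge(1-\beta_1)R_t^+$. Also $p_t^-=R_t^--\frac{\beta_1}{1-\beta_1}(p_t^--p_{t-1}^-)$ and $|p_t^-|\le\bar R$. Summation by parts yields
$$\Big|\sum_{t=t_1}^{t_2-1}(a_tp_t^--a_{t-1}R_t^-)\Big|\le\frac{\bar R}{1-\beta_1}\Big(2\bar a+\sum_{t\le n}|a_t-a_{t-1}|\Big).$$
Finally, $a_t/a_{t-1}=\sqrt{(1-\kappa_t)/\beta_2}\in[1-\kappa_t,1+\alpha]$, so the last sum is at most $\bar a(\alpha n+S_n)$. ∎

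## B Proofs for Section 4

### B.1 Proof for Adam

**Theorem 1 (restated).** *There is an absolute constant $c$ with the following property. Let Assumptions 1 and 2 hold, let $\varepsilon\in(0,1)$, and let $T\ge(M/\varepsilon)^c$. Run Algorithm 1 with $\eta=T^{-9/16}$ and $\beta_2=1-T^{-3/4}$. With probability at least $1-\delta$, each of $\Psi(\theta_{T+1})$, $\|\theta_{T+1}-\theta^*\|^2$ and $F(w_{T+1})-F(w^*)$ is at most $\varepsilon$.*

*Proof.* If $\Psi\le r_0$, Lemmas 1 and 2 give $\|\theta-\theta^*\|^2\le4\Psi$ and $F(w)-F(w^*)\le\|\nabla\Psi\|\,\mathbb E\|g\|\lesssim\sqrt\Psi$. It therefore suffices to prove $\Psi(\theta_{T+1})\le3\epsilon$ for any $\epsilon\le r_0/3$ and $T\ge(M/\epsilon)^{c'}$.

In this proof, $\lesssim$ also hides fixed powers of $1/\epsilon$ and $\log T$. Write $\Psi_t=\Psi(\theta_t)$, and take $\Xi$ from Lemma 3. Note that $\rho=T^{-3/16}$ and $\alpha T=T^{1/4}$.

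**The good event.** Let $\nu_{\min}=\varsigma^2/128$. Let $\tau$ be the first $t\le T$ with $\theta_t\notin\mathcal K$ or $\nu_{t-1}<\nu_{\min}$, and set $\tau=T+1$ if there is none. The event $\{t<\tau\}$ is determined before $z_t$ is drawn. Each of the following holds with probability at least $1-\delta/3$.

(i) $\max_t\|z_t\|\lesssim1$, $\max_tW_t\lesssim T^{1/4}$ and $\sum_tW_t^2\lesssim T$. This follows from Gaussian tails and Markov's inequality, since $\mathbb EW^4\lesssim1$.

(ii) $\nu_t\ge\nu_{\min}$ for all $t<\tau$. To see this, let $n_0=\lceil1/\alpha\rceil$. For $t<n_0$ we have $\nu_t\ge\beta_2^{1/\alpha}\ge\frac14$. By Lemma 2(2), the event $\{\|g_t\|\ge\varsigma\text{ or }t\ge\tau\}$ has conditional probability at least $\frac1{16}$. By Azuma's inequality, it occurs at least $n_0/32$ times in every window of length $n_0$, except with probability $Te^{-n_0/512}$. For $n_0\le t<\tau$ this gives $\nu_t\ge\frac\alpha4\cdot\frac{n_0}{32}\varsigma^2\ge\nu_{\min}$.

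(iii) All partial sums of $a_{t-1}(R_t^--\mathbb E_tR_t^-)\mathbf 1_{t<\tau}$ have absolute value $\lesssim\eta\sqrt T=T^{-1/16}$. This is Doob's $L^2$ inequality, since $a_{t-1}\lesssim\eta$ for $t<\tau$ and $|R_t^-|\le\Xi+W_t$.

Work on the intersection of these events. By Lemmas 2(1) and 1(1), there are $K,\Lambda\lesssim1$, with $\Lambda\ge1$, such that
$$\|g_t\|\le K(R_t^++\Xi+W_t),\qquad\log(1+\nu_t)\le\Lambda\qquad(t<\tau).\tag{4}$$

**Descent above the target accuracy.** Apply Lemma 4 with $\Phi=\Psi$ and $n=\tau-1$. Here $H\lesssim1$, $S_n\lesssim T^{1/4}$, $\bar R\lesssim T^{1/4}$ and $\bar a\lesssim\eta$. Therefore $\mathcal E\lesssim T^{-1/8}+T^{-1/16}$.

Suppose $t_1<t_2\le\tau$ and $\Psi_t>\epsilon$ for $t_1\le t<t_2$. For $c'$ large enough, (iii) and Lemma 3 give
$$\Psi_{t_2}+\frac{\mu\epsilon}4\sum_{t=t_1}^{t_2-1}a_{t-1}+(1-\beta_1)\sum_{t=t_1}^{t_2-1}a_tR_t^+\le\Psi_{t_1}+\epsilon.\tag{5}$$
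A single step changes $\Psi$ by an amount $\lesssim\rho$, which is at most $\epsilon$. Applying (5) to each stretch above $\epsilon$ gives two conclusions for times up to $\tau$. Until the first visit to $\{\Psi\le\epsilon\}$, we have $\Psi_t\le\Psi_1+\epsilon$. After that visit, we have $\Psi_t\le3\epsilon$.

In particular $\theta_\tau\in\mathcal K$, and (ii) forces $\tau=T+1$. It remains to show that a visit occurs.

**Forgetting the spikes.** Suppose that $\Psi_t>\epsilon$ for all $t\le T$. Then (5) gives
$$\sum_{t\le T}a_{t-1}\lesssim1,\qquad\sum_{t\le T}a_tR_t^+\lesssim1.\tag{6}$$
Call $t$ a spike if $R_t^+>\Xi+W_t$. At a spike, (4) gives $\kappa_t\le\sqrt{\kappa_t}=a_t\|g_t\|/\rho\le2Ka_tR_t^+/\rho$. Hence
$$\sum_{\text{spikes}}\kappa_t\lesssim T^{3/16}.$$
At all other times $\|g_t\|\le2K(\Xi+W_t)$. By (i),
$$\bar\nu:=1+\frac{32}T\sum_{\text{non-spikes}}\|g_t\|^2\lesssim1.$$

Let $\ell_t=\log(1+\nu_t/\bar\nu)$ and $\ell_t'=\log(1+\beta_2\nu_{t-1}/\bar\nu)$. Concavity of the logarithm gives
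$$\ell_t'\le\ell_{t-1}-\frac\alpha2\mathbf 1\{\nu_{t-1}>\bar\nu\},\qquad\ell_t-\ell_t'\le\alpha\|g_t\|^2/\bar\nu.$$
We also have $\ell_t-\ell_t'\le\min\{\Lambda,-\log(1-\kappa_t)\}\le2\Lambda\kappa_t$. Use this last bound at spikes and the previous one elsewhere. Since $\ell_0\le1$ and $\ell_T\ge0$, summing gives
$$\frac\alpha2\,\#\{t\le T:\nu_{t-1}>\bar\nu\}\le1+\frac{\alpha T}{32}+2\Lambda\sum_{\text{spikes}}\kappa_t.$$
So this count is at most $T/16$ plus a term $\lesssim T^{15/16}$, and hence at most $T/2$. It follows that $\sum_ta_{t-1}\ge T^{7/16}/(2\sqrt{\bar\nu})$. For $c'$ large enough, this contradicts (6). ∎

### B.2 Proof for SGDM

**Theorem 2 (restated).** *Let $A$ exceed an absolute constant, and let $T=\lfloor\exp(A^{2/3}/200)\rfloor$. Run (1) on $V_A$ from $(b,\sigma)=(0,1)$, with either scale. Suppose that $\eta_t$ is a constant, or is a function of $z_1,\dots,z_{t-1}$ with $\eta_t\ge e^{-T}$. With probability at least $0.95$, $F(w_t)-F(w^*)\ge e^{A^2/9}$ for all $t\le T+1$. On the other hand, for fixed $\beta_1$ and $\delta$, Assumptions 1 and 2 hold with $M=\mathrm{poly}(A)$.*

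*Proof.* The objective is
$$F(b,\sigma)=2\cosh(Ab)\,e^{A^2\sigma^2/2}+\tfrac12(b^2+\sigma^2)-\log\sigma.$$
Thus $b^*=0$, and $\sigma^*$ solves $2A^2\sigma^2e^{A^2\sigma^2/2}+\sigma^2=1$. This gives $\frac1{3A}\le\sigma^*\le\frac1A$ and $F(w^*)=O(\log A)$. We may take $\mu=1$ and $L=3A$, and we have $B=O(1)$. By (3), $\Psi(\theta_1)=O(\log A)$. This proves the last assertion, using case (a) or (c).

Let $\mathcal R=\{\|\theta-\theta_1\|\le\frac12\}$. On $\mathcal R$ we have $|b|\le\frac12$ and $\sigma\in[\frac12,2]$. The KL gap is at least $e^{A^2/9}$ both on $\mathcal R$ and on $\{|b|\ge T^4-1\}$. We show that the iterates stay in the union of these two sets.

**The first noticeable step is enormous.** Let $Z=2\sqrt{\log T}$. Call step $t$ *small* if $|z_t|\le Z$ and $\eta_te^{A|x_t|}\le T^{-4}$. Call it *large* if $\eta_t|V_A'(x_t)|\ge T^4$.

Since $|V_A'(x)|\le2Ae^{A|x|}$, a small step from $\mathcal R$ has $\|\eta_tg_t\|\le T^{-3}$. While all steps are small, each displacement is at most $T^{-2}$, and the iterates remain in $\mathcal R$.

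Condition on such a history. Put
$$u=\max\{0,\ A^{-1}\log(T^{-4}/\eta_t)\},\qquad\Delta=9A^{-1}\log T.$$
If $|x_t|>u$, the step is not small. If $|x_t|>u+\Delta$, then $|V_A'(x_t)|\ge e^{A|x_t|}$ and the step is large. Up to a null set, a step that is neither small nor large therefore has $|z_t|>Z$, or has $|z_t|\le Z$ and $u<|x_t|\le u+\Delta$.

By the Mills ratio bound, the standard normal density at any $y\in[-Z,Z]$ is at most $(1+Z)\mathbb P(z>y)$. Apply this to both tails of $x_t$, using $\sigma\ge\frac12$:
$$\mathbb P(\text{neither small nor large})\le2\Delta(1+Z)\,\mathbb P(\text{not small})+2T^{-2}.$$
The events that $t$ is the first non-small step are disjoint. Summing over $t$, the probability that this step exists and is not large is at most $2\Delta(1+Z)+2/T\le0.02+2/T$.

If $\eta_t$ is a constant below $e^{-T}$, then every step from $\mathcal R$ with $|z_t|\le Z$ is small, and the theorem follows. Assume from now on that $\eta_t\ge e^{-T}$.

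**There is no recovery.** Immediately after a first non-small step that is large,
$$|b_t|\ge T^4-1,\qquad|b_t-b_{t-1}|\le2|b_t|.\tag{7}$$
Suppose (7) holds at time $t$. For every $\sigma$, the density of $\mathcal N(b_t,\sigma^2)$ at distance at least $|b_t|/2$ from its mean is at most $1/(2|b_t|)$. Hence $|x_t|>|b_t|^{1/2}$, except with conditional probability at most $|b_t|^{-1/2}\le2T^{-2}$. In that case
$$\eta_t|V_A'(x_t)|\ge\exp\big(A|b_t|^{1/2}-T\big)\ge10|b_t|.$$
So $|b_{t+1}|\ge7|b_t|$, and (7) holds at time $t+1$. The total failure probability is at most $0.02+4/T\le0.05$. ∎

## C Proof for Section 5

**Theorem 3 (restated).** *There is an absolute constant $c$ with the following property. Let Assumptions 1 and 2 hold, and let $G\in[1,M]$ satisfy $\mathbb E\|g\|^2\le G^2$ whenever $\Psi\le1/M$. Run Algorithm 1 for $\lceil M^c\rceil$ steps as in Theorem 1. From its output, run Algorithm 1 afresh for $T\ge M^c$ steps with*
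$$\eta=\frac{32G\log T}{\mu T},\qquad\beta_2=1-\frac1T.$$
*With probability at least $1-2\delta$, the final iterate satisfies*
$$\|\theta_{T+1}-\theta^*\|^2=O\Big(\frac{G^2\log^4T}{(1-\beta_1)\mu^2T}\Big).$$

By Lemma 2(3), such a $G$ exists after replacing $M$ by a fixed power of itself.

*Proof.* Let $r=\min\{r_0,1/M\}$. By Theorem 1, the second run starts with $\Psi_1\le r/16$, except with probability $\delta$. Condition on this. Let $\tau$ be the first $t\le T$ with $\Psi_t>r$, or $T+1$ if there is none. Put
$$s=\frac{50\,\eta\sqrt T\log T}{\sqrt{1-\beta_1}},\qquad\Phi=\sqrt{\Psi+s^2},\qquad\Xi=T^{1/4}.$$
For $c$ large enough, $s\le\sqrt r/4$ and $\rho=\eta\sqrt T\le\frac1{16}$. So all iterates up to $\tau$ lie in the ball of Lemma 1(4). On that ball $\|\nabla\Psi\|\le4\sqrt\Psi$. Together with Lemma 1(2), this gives
$$\|\nabla\Phi\|\le2,\qquad\|\nabla^2\Phi\|\le\frac5s,\qquad\mathbb E\langle\nabla\Phi,g\rangle\ge\frac{\mu\Psi}{4\Phi}\ge\frac\mu4(\Phi-s).\tag{8}$$

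**The step sizes.** We always have $\nu_t\ge\beta_2^T\ge\frac14$. Use Lemma 2(3) with Markov's inequality and with Chebyshev's inequality for martingales. With probability at least $1-\delta/2$,
$$\max_{t<\tau}\|g_t\|\lesssim T^{1/4},\qquad\sum_{t<\tau}\|g_t\|^2\le2G^2T.$$
On this event, $\nu_t\le3G^2$ and $\kappa_t\le\frac12$ for $t<\tau$. Consequently
$$\frac\eta{2G}\le a_t\le2\eta,\qquad a_{t-1}^2\le2a_t^2,\qquad S_{\tau-1}\le\log T.$$

**The error terms.** Apply Lemma 4 to $\Phi$ with $n=\tau-1$. The first part of $\mathcal E$ is at most $s/(50\log T)$, and the second is $\lesssim\eta T^{1/4}\log T$. So $\mathcal E\le s/2$. Moreover, for $t<\tau$,
$$\mathbb E_tR_t^+\le16\,\mathbb E_t\|g_t\|^4/\Xi^3\lesssim T^{-3/4},$$
which gives $\sum_{t<\tau}a_{t-1}\mathbb E_tR_t^+\le s/4$.

Let $X_t=a_{t-1}R_t^-\mathbf 1_{t<\tau}$ and $\lambda=1/(\eta\sqrt T)$. Then $\lambda X_t\le2T^{-1/4}\le\frac12$ surely. Since $e^{-y-y^2}\le1-y$ for $y\le\frac12$,
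$$\mathbb E_t\exp\big(\lambda(\mathbb E_tX_t-X_t)-\lambda^2X_t^2\big)\le1.$$
By Markov's inequality and a union bound, with probability at least $1-T^{-2}$ every interval $I\subseteq[1,T]$ satisfies
$$\sum_{t\in I}(\mathbb E_tX_t-X_t)\le\lambda\sum_{t\le T}X_t^2+\frac{4\log T}\lambda.$$
On the event above, $\sum_tX_t^2\le8\rho^2S_{\tau-1}$. So the right side is at most $12\eta\sqrt T\log T\le s/4$.

**Contraction.** Let $D_t=\Phi(\theta_t)-s\ge0$ and $\gamma=\mu\eta/(8G)=4\log T/T$. Combining the three error bounds with (8) gives
$$D_{t_2}\le D_{t_1}-\gamma\sum_{t=t_1}^{t_2-1}D_t+s\qquad(t_1<t_2\le\tau).\tag{9}$$
In particular $\Phi(\theta_\tau)\le\sqrt r/4+2s<\sqrt r$, so $\tau=T+1$.

Inequality (9) also gives $D_t\ge D_{t_2}-s$ for all $t<t_2$. Hence, if $t_2-t_1=\lceil2/\gamma\rceil$, then $D_{t_2}\le D_{t_1}/3+s$. The run contains at least $\log T$ consecutive blocks of this length ending at $T+1$. Therefore $D_{T+1}\le1/T+\frac32s\le\frac52s$. By Lemma 1(4),
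$$\|\theta_{T+1}-\theta^*\|^2\le4\Phi(\theta_{T+1})^2\le49s^2,$$
which is the stated bound. ∎
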